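# Learning Gradients via Nonnegative Pair Weights: Sharp Worst-Case Rates on High-Dimensional Cubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how much kernel gradient learning can gain from weights adapted to the sample. The input space is $[0,1]^n$, the density is $C^1$ and bounded below, and the regression function is $C^3$ with gradient in the range of the kernel integral operator. Rates are worst-case over these distributions and over bounded Mercer kernels.

For $n\ge3$ and sample size $m$, no nonnegative weights computed from the inputs give a rate better than $m^{-4/(n+8)}$, even if an oracle chooses the bandwidth, the stable step sizes and the stopping time. For $n\ge20$, early stopping attains this rate with explicit weights, while the exact rate for Gaussian weights is $m^{-6/(2n+13)}$. We also show that the dimension-independent rate stated by Guo (2010) does not hold: with the tuning proposed there, the iterates tend to zero.

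*Keywords:* gradient learning, early stopping, lower bounds, reproducing kernel Hilbert spaces

## 1. Introduction and Learning Algorithms

The partial derivatives of a regression function indicate which variables matter. Mukherjee and Zhou [10] estimated them by fitting a Taylor expansion to weighted pairs of sample points. Dong and Zhou [4] gave a gradient descent version, Ying and Campbell [15] used multi-task kernels, and Mukherjee, Wu and Zhou [9] treated manifolds. Ye and Xie [14] added a sparsity penalty, and Lv [8] refined the analysis by Rademacher chaos. The resulting rates typically deteriorate with the dimension $n$. For example, the power index in [14] is $1/(4n+16)$ for a Lipschitz density.

Guo [6] regularized by early stopping and obtained the index $3/(8n+22)$ for densities bounded below. That paper also let the weights depend on the sample, through the smallest distance between two inputs, and stated an index bounded below independently of $n$. This raises the question of what the best sample-dependent weights can achieve. We answer it on the cube for $n\ge20$, for nonnegative weights computed from the inputs. We know of no earlier lower bound for this family of algorithms.

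Let $X=[0,1]^n$, and let $\rho$ be a probability measure on $X\times\mathbb R$ with marginal $\rho_X$ and regression function $f_\rho$. For a Mercer kernel $K$, let $\mathcal H_K$ be its reproducing kernel Hilbert space [1]. Put $K_x=K(x,\cdot)$ and $L_K\vec f=\int\vec f(x)K_x\,d\rho_X(x)$. The norms of $\mathcal H_K^n$ and $(L^2_{\rho_X})^n$ are $\|\cdot\|_K$ and $\|\cdot\|_\rho$.

For an i.i.d. sample $\{(x_i,y_i)\}_{i=1}^m$, write $\mathbf x=(x_i)$, $d_{ij}=x_j-x_i$ and $\varepsilon_{\mathbf x}=\min_{i\ne j}|d_{ij}|$. Weights $w_{ij}\ge0$ define the empirical risk
$$\mathcal E_w(\vec f)=\frac1{m^2}\sum_{i\ne j}w_{ij}\big(y_j-y_i-d_{ij}^T\vec f(x_i)\big)^2=\langle L_w\vec f,\vec f\rangle_K-2\langle\vec b_w,\vec f\rangle_K+\mathcal E_w(0),$$
where
$$L_w\vec f=\frac1{m^2}\sum_{i\ne j}w_{ij}d_{ij}d_{ij}^T\vec f(x_i)K_{x_i},\qquad \vec b_w=\frac1{m^2}\sum_{i\ne j}w_{ij}(y_j-y_i)d_{ij}K_{x_i}.$$
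The early stopping algorithm is
$$\vec f_1=0,\qquad \vec f_{k+1}=\vec f_k-\gamma_k(L_w\vec f_k-\vec b_w),\qquad k=1,\dots,k^*.\tag{1.1}$$
In [6] it is used with the Gaussian weights $w^{(s)}_{ij}=s^{-n-2}e^{-|d_{ij}|^2/2s^2}$.

## 2. Main Results

Fix $B\ge2$. Let $\mathcal P$ be the class of pairs $(K,\rho)$ such that

- $K(x,x)\le1$ on $X$, and $|y|\le B$ almost surely;
- $\rho_X$ has a $C^1$ density $p$ with $1/B\le p\le B$ and $|\nabla p|\le B$;
- $\|f_\rho\|_{C^3}\le B$, and $\nabla f_\rho=L_K\vec g$ with $\|\vec g\|_\rho\le B$.

These pairs satisfy the hypotheses of [6]. The letters $c,C$ denote positive constants depending only on $n$ and $B$, and $o(1)$ refers to $m\to\infty$.

**Definition 1.** The set $\mathcal A(w)$ of *admissible outputs* consists of

(a) all $\phi(L_w)\vec b_w$ with $\phi(\lambda)\ge0$ and $\lambda\phi(\lambda)\le2$ on the spectrum of $L_w$;

(b) all minimizers of $\mathcal E_w(\vec f)+\Omega(\|f_1\|_K,\dots,\|f_n\|_K)$, where $f_1,\dots,f_n$ are the components of $\vec f$ and $\Omega$ is any real function strictly increasing in each variable.

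Part (a) includes (1.1) for all stopping times and all stable step sizes, meaning $0\le\gamma_k\le2/\|L_w\|$. Indeed, in that case $\lambda\phi(\lambda)=1-\prod_k(1-\gamma_k\lambda)$. Part (b) includes the estimators of [10, 14]. Multiplying $w$ by a positive number does not change $\mathcal A(w)$.

**Definition 2.** A *weight list* consists of nonnegative matrices $w^1,\dots,w^N$, which are arbitrary measurable functions of $\mathbf x$, with $\log N\le m^{4/(n+8)}/100$. Put $w^{l,s}_{ij}=w^l_{ij}e^{-|d_{ij}|^2/2s^2}$ for $0<s\le\infty$. The *oracle error* of the list is
$$\mathrm{Err}=\inf_{l,s}\ \inf_{\vec f\in\mathcal A(w^{l,s})}\|\vec f-\nabla f_\rho\|_\rho .$$

A list may contain, for instance, all nearest neighbour weights. A lower bound on $\mathrm{Err}$ applies to every rule for selecting $l$, $s$ and the regularization, including rules that know $f_\rho$.

**Theorem 1.** *Let $n\ge3$.*

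*(i) For each large $m$ there is a kernel $K$ with the following property. For every weight list there is $\rho$ with $(K,\rho)\in\mathcal P$ such that, with confidence $1-o(1)$,*
$$\mathrm{Err}\ge c\,m^{-4/(n+8)}.$$

*(ii) There is a single kernel $K$ with the following property. For every sequence of weight lists, one for each $m$, there is a single $\rho$ with $(K,\rho)\in\mathcal P$ such that $\mathrm{Err}\ge c\,m^{-4/(n+8)}(\log m)^{-4}$ with confidence $1-o(1)$.*

*In both parts $\rho_X$ is uniform.*

For the upper bounds we take $\gamma_k=\gamma_1k^{-\tau}$ with $0\le\tau<1$ and $0<\gamma_1\le\gamma_0$, where $\gamma_0=\gamma_0(n,B)\le1$ is small enough. We say that (1.1) is *run to time $t$* if $k^*$ is the first index with $\sum_{k\le k^*}\gamma_k\ge t$.

**Theorem 2.** *Let $n\ge20$, $0<\delta<1$ and $m\ge m_0(n,B,\delta)$. Run (1.1) to time $m^{4/(n+8)}$ with the weight function (5.1), which depends only on $m$ and $n$. For every $(K,\rho)\in\mathcal P$, with confidence $1-\delta$,*
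$$\|\vec f_{k^*+1}-\nabla f_\rho\|_\rho\le C\delta^{-1/2}m^{-4/(n+8)}.$$

Gaussian weights are strictly worse.

**Theorem 3.** *Let $n\ge20$ and $s_*=m^{-4/(2n+13)}$.*

*(i) Let $0<\delta<1$ and $m\ge m_0(n,B,\delta)$. Run (1.1) to time $s_*^{-3/2}$ with the weights $w^{(s_*)}$. For every $(K,\rho)\in\mathcal P$, with confidence $1-\delta$,*
$$\|\vec f_{k^*+1}-\nabla f_\rho\|_\rho\le C\delta^{-1/2}m^{-6/(2n+13)}.$$

*(ii) For each large $m$ there is $(K,\rho)\in\mathcal P$ such that, with confidence $1-o(1)$,*
$$\inf_{s>0}\ \inf_{\vec f\in\mathcal A(w^{(s)})}\|\vec f-\nabla f_\rho\|_\rho\ge c\,m^{-6/(2n+13)}.$$

On $\mathcal P$, therefore, the index $3/(8n+22)$ of [6, Theorem 1] can be multiplied by a factor tending to $8$ through retuning, and by a factor tending to $32/3$ through reweighting. Neither factor can be increased.

Theorem 2 of [6] uses $s\le\varepsilon_{\mathbf x}m^{-\mu}$ with $\mu=\frac1{11-2\alpha}-\frac2n>0$, where $n\ge23$ and $0\le\alpha<3/2$. Its step sizes are bounded and its $k^*$ is polynomial in $m$.

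**Proposition 1.** *Let $n\ge2$, $(K,\rho)\in\mathcal P$ and $\mu>0$. Use Gaussian weights with $s\le\varepsilon_{\mathbf x}m^{-\mu}$, and nonnegative step sizes whose sum is at most polynomial in $m$. Then $\|\vec f_{k^*+1}\|_K\to0$ in probability.*

The error thus tends to $\|\nabla f_\rho\|_\rho$, and [6, Theorem 2] fails for every pair in $\mathcal P$ with nonconstant $f_\rho$. The proof of Lemma 10 there centres the empirical operator at a quantity that is its mean only for nonrandom $s$. For $\alpha=0$ and $n\ge48$ the stated index $3\mu/2$ exceeds $4/(n+8)$, so by Theorem 1(ii) no weight list restores it.

**Remark.** Like the constants in [6], the class $\mathcal P$ places no bound on derivatives of $K$, and our examples use this freedom. A particular smooth kernel may allow better rates. We make no claim about signed weights, or about weights that depend on the outputs beyond the selection in Definition 2.

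## 3. Structure of Integral Operators

Call a nonempty set $G\subset X$ a *block* if $K=e\otimes e+K'$, where $K'$ is a Mercer kernel, $K'(x,x)=0\ne e(x)$ on $G$, and $e(x_i)=0$ whenever $x_i\notin G$. We write $\sum_G$ for the sum over all $i\ne j$ with $x_i\in G$. The next lemma is the only property of the algorithms used in the lower bounds.

**Lemma 1.** *If $G$ is a block and $\vec f\in\mathcal A(w)$, then $\vec f=ve$ on $G$ for some $v\in\mathbb R^n$, and*
$$\sum\nolimits_Gw_{ij}\big(d_{ij}^T\vec f(x_i)\big)^2\le2\sum\nolimits_Gw_{ij}(y_j-y_i)\,d_{ij}^T\vec f(x_i).\tag{3.1}$$
*If all weights in these sums vanish, then $v=0$.*

**Proof.** Functions in $\mathcal H_{K'}$ vanish on $G$, so $\mathcal H_K=\mathbb Re\oplus\mathcal H_{K'}$ orthogonally. The function $K_{x_i}$ lies in the first summand if $x_i\in G$, and in the second otherwise. Hence the projection $P$ onto $\mathbb R^ne$ commutes with $L_w$, and (3.1) says that
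$$\langle L_wP\vec f,P\vec f\rangle_K-2\langle\vec b_w,P\vec f\rangle_K\le0.$$
In case (a), both claims follow from $P\vec f=\phi(L_w)P\vec b_w$ and $\lambda\phi^2\le2\phi$. In case (b), the left side equals $\mathcal E_w(\vec f)-\mathcal E_w(\vec f-P\vec f)$. Removing a nonzero $P\vec f$ strictly lowers the penalty, so both claims follow from minimality. □

We now construct kernels with many blocks. Fix $\psi\in C_c^\infty((0,1)^n)$ with $0\le\psi\le1$ and $\psi=1$ on $[1/4,3/4]^n$, and put $\Phi_k(u)=\psi(u)u^k$ for $k\le n$. Let $U_1,\dots,U_R$ be a basis of the span of all $\partial_j\Phi_k$, scaled so that $\sum U_k^2\le1$. Each $U_k$ is constant on $[1/4,3/4]^n$.

Let $Q=[1/3,2/3]^n$ and $1/h\in\mathbb N$. Choose a smooth $\chi$ supported in $[0.3,0.7]^n$, with $0\le\chi\le1$ and $\chi=1$ on $Q$, such that $\{\chi>0\}\setminus Q$ has volume at most $h^{n+8}$. Put $e_0=\chi$ and $e_k=(1-\chi)U_k$.

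A *pattern* of mesh $h$ is a family of axis-parallel cubes of side $h$ in $X$, with disjoint interiors, divided into $D=h^{-2}$ groups of equal size. Let $V$ be its volume. For a function $e$ on the unit cube, let $e^q$ be the sum of its copies $e((x-x_0)/h)$ on the cubes $x_0+[0,h]^n$ of group $q$.

The *core* $G_q$ is the union of the copies of $Q$ in group $q$; its volume is $3^{-n}V/D$. The *seam* is the union of all copies of $\{\chi>0\}\setminus Q$. For $\epsilon>0$ and $\theta=(\theta_1,\dots,\theta_D)\in(S^{n-1})^D$, define
$$a=\epsilon h^2,\qquad K_h=\sum_{q=1}^D\sum_{k=0}^Re_k^q\otimes e_k^q,\qquad f_\theta=ah\sum_{q=1}^D\sum_{k=1}^n\theta_q^k\Phi_k^q.$$

**Lemma 2.** *(i) We have $K_h(x,x)\le1$, $|f_\theta|\le\sqrt n\,ah$, $|\nabla f_\theta|\le Ca$ and $\|f_\theta\|_{C^3}\le C\epsilon$. On $G_q$, $\nabla f_\theta=a\theta_q$.*

*(ii) If $\rho_X$ is uniform, then $\nabla f_\theta=L_{K_h}\vec g_\theta$, where $\vec g_\theta$ is supported in the pattern and $\|\vec g_\theta\|_\rho\le C\epsilon V^{-1/2}$.*

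*(iii) Let $K=\beta K_h+K_*$, where $\beta>0$ and $K_*$ is a Mercer kernel with $K_*(x,x)=0$ on the pattern. If no input lies in the seam, then each core is a block on which all members of $\mathcal H_K$ are constant.*

**Proof.** Part (i) follows by scaling, and (iii) by taking $e=\sqrt\beta\,e_0^q$.

For (ii), restrict $e_0,\dots,e_R$ to $Q\cup([0,1]^n\setminus[0.3,0.7]^n)$. The restrictions do not depend on $\chi$. They are linearly independent, because a combination of the $U_k$ that vanishes outside $[0.3,0.7]^n$ vanishes everywhere. So there are bounded functions $\hat e_k$ supported in this set, independent of $\chi$, with $\int\hat e_ke_l=\delta_{kl}$. It follows that $L_{K_h}\hat e_k^q=Vh^2e_k^q$.

Each $U_k$ is $e_k$ plus a fixed multiple of $e_0$. Thus $\nabla f_\theta=a\sum v_{qk}e_k^q$ with vectors $|v_{qk}|\le C$, and we take $\vec g_\theta=\epsilon V^{-1}\sum v_{qk}\hat e_k^q$. □

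## 4. Sample Error

The main results of this section are Lemma 3, a lower bound, and Lemma 4, an upper bound.

For the first, let $\rho_X$ be uniform and let $K$ be as in Lemma 2(iii). Fix inputs that avoid the seam and satisfy $\varepsilon_{\mathbf x}\ge m^{-2}$. Let
$$y_i=f_*(x_i)+f_\theta(x_i)+\varsigma(x_i)\xi_i,\qquad f_\rho=f_*+f_\theta.\tag{4.1}$$
Here $f_*$ is a fixed $C^1$ function with $|f_*|\le1$ and $\nabla f_*=0$ on the pattern, and $0\le\varsigma\le1$. The $\theta_q$ are uniform on $S^{n-1}$, and the $\xi_i$ have density $\varphi(u)=\cos^2(\pi u/2)\mathbf 1_{|u|\le1}$. All these variables are independent.

Choose $\eta_0=\eta_0(n)\in(0,1)$ with $\mathrm{Prob}(|\theta_q^1|<\eta_0)\le1/8$, and put $\eta=\eta_0^2/(8n)$. Suppose we are given *anchors* $x_i'\in X$ and numbers $\Delta_i\in[0,1]$, depending only on $\mathbf x$, such that
$$|f_\theta(x_i)-f_\theta(x_i')|\le\Delta_i\,\varsigma(x_i)\ \text{ for all }\theta,\qquad\sum_i\Delta_i^2\le10^{-5}D.\tag{4.2}$$
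Call $w$ *blind* if, for all $q$ and $\theta$,
$$\sum\nolimits_{G_q}w_{ij}|d_{ij}|\,|f_\theta(x_j')-f_\theta(x_i')|\le\frac{\eta a}2\sum\nolimits_{G_q}w_{ij}|d_{ij}|^2.\tag{4.3}$$
Condition (4.2) says that the values $\tilde y_i=y_i-f_\theta(x_i')$ carry little information on $\theta$. Condition (4.3) says that replacing $y_i$ by $\tilde y_i$ hardly changes (3.1).

**Lemma 3.** *Suppose $m\ge m_0(n)$, $a\ge1/m$, $D\le m$ and $\log N+8\log m\le D/64$. With probability at least $1-e^{-D/256}$ over $(\theta,\xi)$, every blind $w^{l,s}$ and every $\vec f\in\mathcal A(w^{l,s})$ satisfy*
$$\|\vec f-\nabla f_\rho\|_\rho\ge c\,a\sqrt V.$$

For the upper bound, let $w_{ij}=w(x_i,x_j)$ with $w$ a bounded nonnegative function. Define
$$\Gamma(x)=\int w(x,u)(u-x)(u-x)^Td\rho_X(u),$$
$$\zeta(x)=\int w(x,u)\big(f_\rho(u)-f_\rho(x)-\nabla f_\rho(x)^T(u-x)\big)(u-x)\,d\rho_X(u).$$
For a function $\omega\ge0$ on $X\times X$, put
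$$\Sigma(\omega)=\frac1{m^2}\iint\omega^2\,du\,dx+\frac1m\int\Big(\int\big(\omega(x,u)+\omega(u,x)\big)du\Big)^2dx.$$

**Lemma 4.** *Let $(K,\rho)\in\mathcal P$, $t\ge1$ and $\omega(x,u)=w(x,u)|u-x|$. Suppose that $w(x,\cdot)=0$ for $x$ in a set $X_0$ of volume at most $C/t$, that $\Gamma\succeq cI$ outside $X_0$, and that*
$$\int\operatorname{tr}\Gamma\,dx\le C,\qquad\int_{X\setminus X_0}\zeta^T\Gamma^{-1}\zeta\,dx\le Ct^{-2},\qquad\Sigma(\omega)\le Ct^{-3}.\tag{4.4}$$
*Then (1.1), run to time $t$, has error at most $C\delta^{-1/2}t^{-1}$ with confidence $1-\delta-C/t$.*

We first record two variance estimates. For local weights of width $s$, the first term of $\Sigma$ has order $m^{-2}s^{-n-2}$. This term is familiar from average derivative estimation [3, 11].

**Lemma 5.** *Let $p\le B$. Let $F(z,z')$ take values in a separable Hilbert space, with $\|F(z,z')\|\le\omega(x,x')$ for $z=(x,y)$, $z'=(x',y')$. Then $Z=m^{-2}\sum_{i\ne j}F(z_i,z_j)$ satisfies $\mathbb E\|Z-\mathbb EZ\|^2\le C\Sigma(\omega)$.*

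**Proof.** Symmetrize $F$ and expand the variance as in [7]. Terms with no common index are uncorrelated. The $O(m^3)$ covariances with one common index are at most $\mathbb E\|\mathbb E(F\mid z)\|^2$. The remaining $O(m^2)$ are at most $\mathbb E\|F\|^2$. □

**Lemma 6.** *Let $\rho_X$ be uniform, let $G\subset X$ have volume $|G|>0$, and let $0<r_0\le1$. With probability at least $1-C\log(2/r_0)(m^{-2}r_0^{-n}+m^{-1})/|G|$, both of the following hold:*

*(a) $\sum_G\mathbf 1\{|d_{ij}|\le r\}\le Cm^2|G|r^n$ for all $r\ge r_0$;*

*(b) $\sum_G\mathbf 1\{|d_{ij}|\le r,\ d_{ij}^1\ge r/8\}\ge cm^2|G|r^n$ for all $r\in[r_0,1]$ such that $x^1\le1-r/2$ on $G$.*

**Proof.** For $r=2^kr_0\le2\sqrt n$, consider the set $\{(x,u)\in G\times X:|u-x|\le r\}$. When $r$ is as in (b), consider also its subset where $u^1-x^1\ge r/4$. Each such set $E$ has volume of order $|G|r^n$, and $\Sigma(\mathbf 1_E)\le C|E|(m^{-2}+m^{-1}r^n)$. By Lemma 5 and Chebyshev's inequality, all the corresponding counts are within a factor $2$ of their means with the stated probability. Rounding $r$ up for (a) and down for (b) completes the proof. □

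**Proof of Lemma 3.** We use independent local perturbations, as in Assouad's method (see [12]).

*Step 1: reduction to finitely many weights.* Let $w=w^{l,s}$ and $W_q=\sum_{G_q}w_{ij}|d_{ij}|^2$. Whether $W_q=0$ does not depend on $s$. If $W_q>0$, put $\pi_{ij}=w_{ij}|d_{ij}|^2/W_q$ and
$$T_q=\sum\nolimits_{G_q}\pi_{ij}\frac{d_{ij}d_{ij}^T}{|d_{ij}|^2},\qquad b_q=\sum\nolimits_{G_q}\pi_{ij}(y_j-y_i)\frac{d_{ij}}{|d_{ij}|^2}.$$
Define $\tilde b_q$ in the same way from $\tilde y$. The matrix $T_q$ is positive semidefinite with trace one. If $w$ is blind, then $|b_q-\tilde b_q|\le\eta a/2$.

For fixed $l,q,r$, the tail
$$\Pi_{q,r}(s)=\sum\nolimits_{G_q}\pi_{ij}\mathbf 1\{|d_{ij}|>r\}\tag{4.5}$$
is continuous and nondecreasing in $s$. To see the monotonicity, multiply all weights by $e^{r^2/2s^2}$. Those with $|d_{ij}|>r$ then increase with $s$, and the others do not.

Let $\Pi(s)\in[0,m^3]$ be the sum of these tails over all $q$ with $W_q>0$ and all pairwise distances $r$. Choose one $s'$ for each value of $\lfloor m^4\Pi(s)\rfloor$. Over all $l$, this gives at most $Nm^8$ representatives, which depend only on $\mathbf x$.

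The mass of $\pi$ at each distance is a difference of consecutive tails, and the proportions among pairs at equal distance do not depend on $s$. Hence, on each core, $\pi(s)$ is within $2m^{-4}$ in $\ell^1$ of its representative $\pi(s')$. Mark the quantities of the representative by primes. Since $|\tilde y_i|\le3$ and $\varepsilon_{\mathbf x}\ge m^{-2}$, every blind $w$ satisfies
$$\|T_q-T_q'\|\le2m^{-4},\qquad|b_q-\tilde b_q'|\le\eta a/2+12m^{-2}\le\eta a.\tag{4.6}$$

*Step 2: a criterion for error on a core.* Say that a representative *misses* $q$ if $W_q=0$, or if
$$\theta_q^T\tilde b_q'\le-\eta|\tilde b_q'|\quad\text{and}\quad\theta_q^TT_q'\theta_q\ge8\eta.\tag{4.7}$$
Let $w$ be blind, and suppose its representative misses $q$. Let $v$ be the value on $G_q$ of some $\vec f\in\mathcal A(w)$. We claim that $|v-a\theta_q|>\eta a$.

If $W_q=0$, then $v=0$ by Lemma 1. Otherwise suppose $v=a(\theta_q+u)$ with $|u|\le\eta$. Then $v^T\tilde b_q'\le0$, and (4.6) and (4.7) give
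$$v^TT_qv\ge(6\eta-8m^{-4})a^2>4\eta a^2\ge2v^Tb_q.$$
This contradicts (3.1). In view of the volume of the cores, it remains to show that every representative misses at least $D/8$ of them.

*Step 3: change of measure.* Write $\tilde y_i=f_*(x_i)+\varsigma(x_i)\tilde\xi_i$, where $\tilde\xi_i=\xi_i+u_i(\theta)$ and $|u_i(\theta)|\le\Delta_i$. Let $\mathbb P$ be the law of $(\theta,\tilde\xi)$. Define $\mathbb Q$ by keeping the law of $\theta$ and making the $\tilde\xi_i$ independent of $\theta$ and of each other, with densities proportional to $\varphi_i=\varphi+\Delta_i^2\mathbf 1_{[-2,2]}$.

Since $\sqrt\varphi$ is $2$-Lipschitz, on $[-2,2]$ we have
$$|\varphi(\cdot-u_i)-\varphi_i|\le4\Delta_i\sqrt\varphi+5\Delta_i^2\le7\Delta_i\sqrt{\varphi_i}.$$
Therefore $\int\varphi(\cdot-u_i)^2/\varphi_i\le1+196\Delta_i^2$, while $\int\varphi_i=1+4\Delta_i^2$. This gives
$$\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le\exp\Big(200\sum_i\Delta_i^2\Big)\le e^{D/128}.$$

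Under $\mathbb Q$, and given $\tilde\xi$, the events (4.7) are independent for different $q$. Each has probability at least $7/16-1/8>1/4$, because $T_q'$ has an eigenvalue at least $1/n$. Let $E$ be the event that some representative misses fewer than $D/8$ cores. Hoeffding's inequality gives $\mathbb Q(E)\le Nm^8e^{-D/32}\le e^{-D/64}$. By the Cauchy–Schwarz inequality, $\mathbb P(E)\le e^{-D/256}$. □

**Proof of Lemma 4.** We use the operator method of kernel regression [2, 13]. Put $\Lambda=L_w+t^{-1}I$ and $\Xi=\vec b_w-L_w\nabla f_\rho$. Apply Lemma 5 to $\Xi$, and to $L_w$ in the Hilbert–Schmidt norm. With confidence $1-\delta-C/t$,
$$\|L_w-\mathbb EL_w\|\le t^{-1},\qquad\|\Xi-\mathbb E\Xi\|_K\le C\delta^{-1/2}t^{-3/2}.$$
We work on this event. Since $\langle(\mathbb EL_w)\vec f,\vec f\rangle_K=\frac{m-1}m\int\vec f^T\Gamma\vec f\,d\rho_X$, we have $\|L_w\|\le C$. We take $\gamma_0\le1/C$. Also $\mathbb EL_w\preceq\Lambda$, so for all $\vec f\in\mathcal H_K^n$,
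$$\int\vec f^T\Gamma\vec f\,d\rho_X\le2\|\Lambda^{1/2}\vec f\|_K^2,$$
$$\|\vec f\|_\rho^2\le C\int\vec f^T\Gamma\vec f\,d\rho_X+\rho_X(X_0)\|\vec f\|_K^2\le C\|\Lambda^{1/2}\vec f\|_K^2.\tag{4.8}$$
Now $\langle\nabla f_\rho,\vec f\rangle_K=\langle\vec g,\vec f\rangle_\rho$ and $\langle\mathbb E\Xi,\vec f\rangle_K=\frac{m-1}m\int\zeta^T\vec f\,d\rho_X$. By duality and (4.4), $\|\Lambda^{-1/2}\nabla f_\rho\|_K\le C$ and $\|\Lambda^{-1/2}\mathbb E\Xi\|_K\le C/t$. As $\|\Lambda^{-1/2}\|\le\sqrt t$, it follows that $\|\Lambda^{-1/2}\Xi\|_K\le C\delta^{-1/2}/t$.

The polynomial $\phi$ of (1.1) satisfies $0\le\phi\le2t$ and $0\le1-\lambda\phi\le e^{-t\lambda}$ on $[0,\|L_w\|]$. Hence $(\lambda+t^{-1})\phi\le3$ and $(\lambda+t^{-1})(1-\lambda\phi)\le t^{-1}$. Applying (4.8) to
$$\vec f_{k^*+1}-\nabla f_\rho=\phi(L_w)\Xi-\big(I-L_w\phi(L_w)\big)\nabla f_\rho$$
gives the result. □

## 5. Approximation Error

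Gaussian weights have a bias of order $s$ within distance $s$ of the boundary. We first construct weights that reduce it, and then show that for Gaussian weights it cannot be tuned away. Throughout, $n\ge20$ and $m$ is large. Moment corrections at a boundary are classical [5]. Here they must be made with one nonnegative weight shared by all components of the gradient.

For $0<\ell^-\le\ell^+$, consider the probability density equal to
$$\frac{\ell^+}{\ell^-(\ell^-+\ell^+)}\ \text{ on }[-\ell^-,0],\qquad\frac{\ell^-}{\ell^+(\ell^-+\ell^+)}\ \text{ on }(0,\ell^+].$$
It is at most $1/\ell^-$. Its first three moments are $0$, $\ell^-\ell^+/3$ and $\ell^-\ell^+(\ell^+-\ell^-)/4$.

Put $s=m^{-2/(n+8)}$, $\sigma=s^{9/10}$ and $r_k(x)=\min(x^k,1-x^k)$. Divide $X$ into three parts.

- On $X_1$, all $r_k\ge s$. Set $\ell_k^\pm=s$.
- On $X_2$, exactly one index $l$ has $r_l<s$, and $r_l\ge s^2$. Set $\ell_l^-=r_l$ and $\ell_l^+=\max(r_l,s^{4/3})$. For $k\ne l$ set $\ell_k^\pm=\min(r_k,\sigma)$.
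- The rest is $X_0$, of volume $O(s^2)$.

Let $\mu_k$ be the above density with parameters $\ell_k^\pm$, reflected if $x^k>1/2$. Let $v_k$ be its variance and $v_*=\min_kv_k$. Define $w(x,\cdot)=0$ on $X_0$, and elsewhere
$$w(x,u)=\frac1{v_*(x)}\prod_{k=1}^n\mu_k(u^k-x^k).\tag{5.1}$$
The support of $w(x,\cdot)$ lies in $X$. Near a face it is thin in the normal direction, and it is widened in the other directions so as to retain enough pairs.

**Lemma 7.** *For $(K,\rho)\in\mathcal P$, the hypotheses of Lemma 4 hold for (5.1) with $t=s^{-2}$, and for $w^{(s_*)}$ with $t=s_*^{-3/2}$.*

**Proof.** Write
$$\big(f_\rho(x+d)-f_\rho(x)-\nabla f_\rho(x)^Td\big)p(x+d)=H_2(d)+H_3(d),$$
where $H_2(d)=\frac12p(x)\,d^T\mathrm{Hess}f_\rho(x)\,d$. Then $H_3(0)=0$ and $|\nabla H_3(d)|\le C|d|^2$.

*The weights (5.1).* Let $\varrho=s$ on $X_1$ and $\varrho=\sigma$ on $X_2$. Let $d$ have independent coordinates with densities $\mu_k$. They are centred, so $\Gamma$ lies between $B^{-1}$ and $B$ times $\operatorname{diag}(v_k/v_*)$.

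Only the third moment of $d^k$ contributes to $\mathbb E\,d^kH_2(d)$. In $\mathbb E\,d^kH_3(d)$ we may subtract from $H_3$ its value at $d^k=0$, which bounds the expectation by $Cv_k\varrho^2$. Hence
$$|\zeta^k|\le C\frac{v_k}{v_*}\big(\varrho^2+\ell_k^+-\ell_k^-\big),\qquad\zeta^T\Gamma^{-1}\zeta\le C\sum_k\frac{v_k}{v_*}\big(\varrho^4+(\ell_k^+-\ell_k^-)^2\big).$$
On $X_2$ we have $v_*=v_l\ge r_ls^{4/3}/3$, so $\int_{X_2}v_*^{-1}\le Cs^{-4/3}\log(1/s)$. The difference $\ell_k^+-\ell_k^-$ is at most $s^{4/3}$, and it vanishes unless $k=l$ and $r_l<s^{4/3}$. Therefore
$$\int\operatorname{tr}\Gamma\le C\big(1+\sigma^2s^{-4/3}\log\tfrac1s\big)\le C,\qquad\int\zeta^T\Gamma^{-1}\zeta\le C\big(s^4+\sigma^6s^{-4/3}\log\tfrac1s\big)\le Cs^4.$$

Next, $\int\omega^2du\le C\varrho^2v_*^{-2}\prod_k(\ell_k^-)^{-1}$. Its integral over $X_1$ is $O(s^{-n-2})$. On $X_2$, each tangential factor $1/\ell_k^-$ integrates to $O(1/\sigma)$. So the integral over $X_2$ is at most
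$$C\sigma^{3-n}s^{-8/3}\int_{s^2}^sr^{-3}dr\le C\sigma^{3-n}s^{-20/3}\le Cs^{-n-2},$$
where the last step uses $n\ge20$.

Outside $X_0$ we have $v_*\ge s^{10/3}/3$. On $X_1$, and on the part of $X_2$ with a given $l$, the factor $\mu_k(u^k-x^k)$ depends on $x$ only through $x^k$. Its integral in $x^k$ is at most $1+2\int_{s^2}^\sigma dr/r$. Thus both marginal integrals of $\omega$ are $O(\sigma s^{-10/3}\log^n(1/s))=O(s^{-3})$. As $m^{-2}=s^{n+8}$ and $m^{-1}\le s^{14}$, we obtain $\Sigma(\omega)\le Cs^6$.

*Gaussian weights.* Here $X_0$ is empty and $cI\preceq\Gamma\preceq CI$. The function $H_2(d)d$ is odd, so its weighted integral over the ball of radius $r(x)=\min_kr_k(x)$ vanishes. As in [6, Lemma 12], this gives
$$|\zeta(x)|\le Cs_*^2+Cs_*e^{-r(x)^2/4s_*^2},\qquad\int|\zeta|^2\le Cs_*^3.$$
Finally, $\Sigma(\omega)\le C(m^{-2}s_*^{-n-2}+m^{-1}s_*^{-2})\le Cs_*^{9/2}$. □

We turn to the boundary example, with $\rho_X$ uniform. Let $\ell=c_1s_*$, where $c_1\le1$ is a small constant, and let $G=\{x^1\le\ell\}$. Fix a smooth $\psi_*:[0,1]\to[0,1]$ equal to $1$ on $[0,1/4]$ and to $0$ on $[1/2,1]$. Let $\chi_*:[0,1]\to[0,1]$ be continuous, equal to $1$ on $[0,\ell]$ and to $0$ on $[\ell+m^{-2},1]$. Put
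$$F(u)=\int_0^u(r-2\ell)\psi_*(r)\,dr,\qquad f_*(x)=\epsilon_0F(x^1),$$
$$e(x)=\chi_*(x^1)\Big(1-\frac{x^1}{2\ell}\Big),\qquad\bar e(x)=\big(1-\chi_*(x^1)\big)F'(x^1),\qquad K_*=e\otimes e+\bar e\otimes\bar e.$$
Then $K_*(x,x)\le1$ and $\partial_1f_*=\epsilon_0(\bar e-2\ell e)=L_{K_*}g_*$, where
$$g_*=\epsilon_0\Big(-\tfrac83\mathbf 1_G+\big(F(\tfrac14)-F(\tfrac18)\big)^{-1}\mathbf 1_{\{1/8\le x^1\le1/4\}}\Big).$$
Fix the constant $\epsilon_0\in(0,1]$ so that $\|f_*\|_{C^3}\le1$ and $\|g_*\|_\rho\le1$. The functions $K_*(x,x)$, $\nabla f_*$ and $g_*$ vanish for $x^1\ge1/2$.

**Lemma 8.** *Let $K=K_*+K_h$, with the pattern contained in $\{x^1\ge1/2\}$. With probability $1-o(1)$ the inputs have the following property. Whenever*
$$|y_i-f_*(x_i)|\le\frac{\epsilon_0}{80}\mathbf 1\{x_i^1>1/4\}\quad\text{for all }i,$$
*every $s\ge s_*$ and every $\vec f\in\mathcal A(w^{(s)})$ satisfy $\int_G|\vec f-\nabla f_*|^2dx\ge cs_*^3$.*

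**Proof.** With probability $1-o(1)$, no input has $\ell<x^1<\ell+m^{-2}$, and the conclusions of Lemma 6 hold for $G$ with $r_0=s_*$. Then $G$ is a block. Rescale the weights to $w_{ij}=e^{-|d_{ij}|^2/2s^2}$, and put $\bar s=\min(s,1)$. Summing Lemma 6(a) over dyadic shells, and using (b) at $r=\bar s$, we get
$$\sum\nolimits_Gw_{ij}|d_{ij}|^k\le Cm^2\ell\,\bar s^{\,n+k}\quad(k=2,3),\qquad\sum\nolimits_Gw_{ij}(d_{ij}^1)_+^3\ge cm^2\ell\,\bar s^{\,n+3}.\tag{5.2}$$
These constants do not depend on $c_1$.

For $u\le\ell$, the remainder $F(u')-F(u)-F'(u)(u'-u)$ equals $(u'-u)^2/2$ if $u'\le1/4$. It lies between $1/40$ and $(u'-u)^2/2$ otherwise. So for $x_i\in G$ and $d=d_{ij}$,
$$y_j-y_i=\epsilon_0\big(-\beta_i\ell d^1+\vartheta_{ij}(d^1)^2\big),\qquad\beta_i=2-x_i^1/\ell\in[1,2],\quad\vartheta_{ij}\in[1/80,1].$$

Suppose $|\vec f-\nabla f_*|\le c_1\epsilon_0\ell$ on $G$. Then $d^T\vec f(x_i)$ differs from $-\epsilon_0\ell\beta_id^1$ by at most $c_1\epsilon_0\ell|d|$. Since $d^1\ge-\ell$,
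$$(y_j-y_i)\,d^T\vec f(x_i)\le\epsilon_0^2\ell\Big(8\ell|d|^2+c_1|d|^3-\tfrac1{80}(d^1)_+^3\Big).$$
By (5.2) and $\ell\le c_1\bar s$, the right side of (3.1) is negative when $c_1$ is small, which is impossible.

Thus $|\vec f-\nabla f_*|>c_1\epsilon_0\ell$ somewhere on $G$. On $G$ this difference is a constant vector times $e$, and $1/2\le e\le1$. So its length exceeds $c_1\epsilon_0\ell/2$ throughout $G$, which has volume $\ell$. □

## 6. Proofs of the Main Results

We use repeatedly the union bound $\mathrm{Prob}(\varepsilon_{\mathbf x}<m^{-2})\le Cm^{2-2n}$.

**Proof of Theorem 1.** Consider a pattern with $h\le m^{-2/(n+8)}\le2h$, and the model (4.1) with $\varsigma=1$. Put $A=4\sqrt n/\eta$, and let $S$ be the set of $i$ such that $|d_{ij}|\le Ah$ for some $j\ne i$. With probability $1-o(1)$, the inputs avoid the seam, $\varepsilon_{\mathbf x}\ge m^{-2}$, and $|S|\le Cm^2h^n$. The last bound is Lemma 6(a) with $G=X$ and $r_0=h$.

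Choose $x_i'=0$ for $i\in S$, and $x_i'=x_i$ otherwise. Since $f_\theta(0)=0$, we may take $\Delta_i=\sqrt n\,ah\,\mathbf 1_{i\in S}$. Then
$$\sum_i\Delta_i^2\le C\epsilon^2m^2h^{n+6}\le C\epsilon^2D,$$
so (4.2) holds for small $\epsilon$.

A pair with $|d_{ij}|\le Ah$ has equal anchors. Every other pair satisfies
$$|f_\theta(x_j')-f_\theta(x_i')|\le2\sqrt n\,ah\le\eta a|d_{ij}|/2.$$
Hence *every* nonnegative weight matrix is blind. As $D\ge m^{4/(n+8)}$, the condition on $N$ in Lemma 3 holds for large $m$.

(i) Take $1/h=\lceil m^{2/(n+8)}\rceil$, a pattern filling $X$, $K=K_h$, $f_*=0$, and a small constant $\epsilon$. By Lemma 2, $(K,\rho)\in\mathcal P$ for every $\theta$. By Lemma 3, the probability that $\mathrm{Err}<c\epsilon h^2$, averaged over $\theta$, is $o(1)$. So it is $o(1)$ for some $\theta$.

(ii) For $\nu\ge\nu_0$, place a pattern of mesh $h_\nu=2^{-\nu}$ in the slab $1/(\nu+1)\le x^1\le1/\nu$, with $\lfloor h_\nu^{2-n}/(2\nu^2)\rfloor$ cubes in each group. Since $n\ge3$, its volume $V_\nu$ has order $\nu^{-2}$. Take $\epsilon_\nu=\nu^{-3}$, independent parameters $\theta^{(\nu)}$, and
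$$K=\sum_\nu\nu^{-1}K_{h_\nu},\qquad f_\rho=\sum_\nu f_{\theta^{(\nu)}},\qquad\vec g=\sum_\nu\nu\,\vec g_{\theta^{(\nu)}}.$$
The patterns have disjoint interiors. So the first series converges uniformly, the second converges in $C^3$, and $\nabla f_\rho=L_K\vec g$ with $\|\vec g\|_\rho^2\le C\sum_{\nu\ge\nu_0}\nu^{-2}$. Thus $(K,\rho)\in\mathcal P$ for large $\nu_0$.

Given $m$, let $\nu=\lceil\log_2m^{2/(n+8)}\rceil$. Apply Lemma 3 at level $\nu$, conditionally on the other levels, whose sum serves as $f_*$. For inputs as above,
$$\mathrm{Err}\ge c\,\epsilon_\nu h_\nu^2\sqrt{V_\nu}\ge c\,m^{-4/(n+8)}(\log m)^{-4}$$
except with probability $\exp(-m^{4/(n+8)}/256)$. These probabilities are summable in $m$. By Fubini's theorem, the corresponding conditional probabilities are summable for almost every sequence $(\theta^{(\nu)})$. Any such sequence defines the required $\rho$. □

**Remark.** For $n>8$, the obstruction in (i) belongs to the pairwise risk. Averaging the $y_i$ against functions dual to the $\Phi_k^q$ estimates each $\theta_q^k$ without bias, with variance $O(D/(ma^2h^2))$. This recovers $\nabla f_\theta$ with error $O(h^{-2}m^{-1/2})=o(m^{-4/(n+8)})$.

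**Proof of Theorems 2 and 3(i).** Combine Lemmas 4 and 7, with $\delta/2$ in place of $\delta$ and $m$ so large that $C/t\le\delta/2$. □

**Proof of Theorem 3(ii).** Take $1/h=2\lceil s_*^{-3/4}\rceil$ and a pattern filling $\{x^1\ge1/2\}$. Let $K=K_*+K_h$. Use (4.1) with the function $f_*$ of Section 5 and $\varsigma=(\epsilon_0/160)\mathbf 1\{x^1>1/4\}$. For a small constant $\epsilon$, we have $(K,\rho)\in\mathcal P$ for every $\theta$. For large $m$ also $|f_\theta|\le\epsilon_0/160$. Since $\nabla f_\rho=\nabla f_*$ on $G$, Lemma 8 gives an error of at least $cs_*^{3/2}$ for all $s\ge s_*$.

For $s\le s_*$, apply Lemma 6 with $r_0=s_*$ to $X$ and to every core. There are $O(s_*^{-3/2})$ cores, each with volume of order $s_*^{3/2}$. The total failure probability is
$$O\big(s_*^{-3}(s_*^{13/2}+m^{-1})\log m\big)=o(1).$$
For a constant $A\ge1$, parts (a) and (b) and the monotonicity of (4.5) give
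$$\Pi_{q,As_*}(s)\le\Pi_{q,As_*}(s_*)\le C\sum_{k:\,2^k\ge A}2^{k(n+2)}e^{-4^k/8}=:\kappa_A\qquad(s\le s_*).$$
Here $\kappa_A\to0$ as $A\to\infty$.

Call an unordered pair *close* if $|d_{ij}|\le As_*$. There are at most $Cm^2(As_*)^n$ close pairs. The probability that two of them share a point is $O(m^3s_*^{2n})$, which is $o(1)$ for $n\ge20$. The inputs also avoid the seam with probability $1-o(1)$, since $mh^{n+8}\to0$.

For each close pair $i<j$ put $x_j'=x_i$, and let every other point be its own anchor. Close pairs then have equal anchors, and all other pairs satisfy $|x_j'-x_i'|\le3|d_{ij}|$. Since $|\nabla f_\theta|\le Ca$, the left side of (4.3) is at most $Ca\kappa_AW_q$. Fix $A$ so large that all $w^{(s)}$ with $s\le s_*$ are blind.

If $f_\theta(x_j)\ne f_\theta(x_j')$, then $x_j$ is within $As_*$ of the pattern, so $\varsigma(x_j)=\epsilon_0/160$. We may therefore take $\Delta_j=Cas_*$ for one point of each close pair, and $\Delta_j=0$ otherwise. Then
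$$\sum_j\Delta_j^2\le C\epsilon^2m^2s_*^{n+2}h^4\le C\epsilon^2s_*^{-3/2}\le C\epsilon^2D.$$
For small $\epsilon$, Lemma 3 applies with $N=1$ and $w^1_{ij}=1$. It gives an error of at least $c\epsilon h^2\ge cs_*^{3/2}$ for all $s\le s_*$.

Both ranges of $s$ are now covered with probability $1-o(1)$ on average over $\theta$, and hence for some $\theta$. As $s_*^{3/2}=m^{-6/(2n+13)}$, the proof is complete. □

**Proof of Proposition 1.** Suppose $\varepsilon_{\mathbf x}\ge m^{-2}$. Every pair has $|d_{ij}|/s\ge m^\mu$, so
$$w_{ij}^{(s)}=|d_{ij}|^{-n-2}\Big(\frac{|d_{ij}|}s\Big)^{n+2}e^{-|d_{ij}|^2/2s^2}\le Cm^{2n+4}e^{-m^{2\mu}/4}.$$
Thus $\|L_w\|$ and $\|\vec b_w\|_K$ decay faster than any power of $m$. For large $m$ all $\gamma_k\|L_w\|\le1$, and therefore $\|\vec f_{k^*+1}\|_K\le\|\vec b_w\|_K\sum_{k\le k^*}\gamma_k\to0$. □
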